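\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}

\begin{center}
{\Large\bf Optimal rates for studentized polynomial variations\\[2pt] of stationary Gaussian processes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract:} Es-Sebaiy and Viens bounded the total variation distance between an even polynomial variation of a stationary Gaussian sequence and the normal law by $C\kappa_4^{1/4}$, where $\kappa_j$ is the $j$th cumulant of the standardized quadratic variation. Their normalization, like that of later refinements, depends on the unknown covariance. We replace it by an explicit function of the data with no tuning parameter. The resulting statistic is within $C\kappa_3\le C\kappa_4^{1/2}$ of the normal law in total variation, and within $C\kappa_4$ of its one-term Edgeworth expansion. Hence two-sided confidence intervals have coverage error at most $C\kappa_4$. Both orders are sharp for this statistic. For power variations, the bounds hold for every covariance and every sample size, and $C$ depends only on the power.

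\section{Introduction}

Analysis on Wiener space gives precise speeds of normal convergence for estimators built from Gaussian data with long memory. These speeds concern the estimation error divided by its true standard deviation, which depends on the whole covariance function. When that function is unknown, the standard deviation must be estimated from the same dependent sample. This article shows that it can be done with no loss of speed, whatever the covariance.

\subsection{Context and main ideas}

Let $Z$ be a centered stationary Gaussian sequence with covariance $r$, and let $f$ be an even polynomial. The variation $Q_n=n^{-1}\sum_{i=0}^{n-1}f(Z_i)$ estimates $\lambda_f=Ef(Z_0)$. Put $F_n=(Q_n-\lambda_f)/\sqrt{\Var Q_n}$. With $R=(r(i-j))_{0\le i,j<n}$, define
\[
s_p=\tr R^p,\qquad \tau_n=\frac{s_3}{s_2^{3/2}},\qquad \kappa_n=\frac{s_4}{s_2^{2}}.
\]
For $f(x)=x^2$, the third and fourth cumulants of $F_n$ are $2\sqrt2\,\tau_n$ and $12\kappa_n$. The Cauchy--Schwarz inequality and $s_4\le s_3^{4/3}$ give
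\begin{equation}\label{order}
n^{-1}\le\tau_n^2\le\kappa_n\le\tau_n^{4/3}\le 1 .
\end{equation}
The main theorem of Es-Sebaiy and Viens \cite{EV} is the bound
\begin{equation}\label{EVbound}
d_{TV}(F_n,N)\le C\kappa_n^{1/4},\qquad N\sim\mathcal N(0,1).
\end{equation}
They note that the normalization in $F_n$ is not observable. Two lines of work are close to ours.

\begin{itemize}
\item \emph{Exact normalization.} The optimal rate in a single chaos is known from \cite{BBNP,NP15}; see \cite{NV} for quadratic variations. Under the Breuer--Major condition $\sum r(k)^2<\infty$, Nualart and Zhou \cite[Theorem 4.3]{NZ} proved
\begin{equation}\label{NZbound}
d_{TV}(F_n,N)\le Cn^{-1/2}\Big(\sum_{|k|\le n}|r(k)|^{3/2}\Big)^2
\end{equation}
for smooth $f$ of Hermite rank two. Less regular functions are treated in \cite{KN,NPY,NNP}. Edgeworth expansions in total variation were obtained in \cite{MPS} for one chaos and in \cite{Ma} for finite sums of chaoses. A studentized statistic lies outside these classes.

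\item \emph{Estimated normalization.} Expansions for studentized statistics are available under strong mixing \cite{GK,La}, and for the mean of a Gaussian series whose spectral density is smooth near zero \cite{VR}. Jirak \cite{Ji} and Cai, Lu and Zhang \cite{CLZ} reached the Berry--Esseen rate $n^{-1/2}$ for studentized sums under weak dependence. Most of these results allow non-Gaussian data, which ours do not. They require conditions on the dependence and a suitable bandwidth.
\end{itemize}

We combine two ideas.

\begin{itemize}
\item The main part of $\Var Q_n$ is proportional to $\tr R^2$. We construct a quartic form in the data whose mean is \emph{exactly} $\tr R^2$ and whose variance is $O(\tr R^4)$, for every covariance. The construction uses a Hoeffding-type inclusion--exclusion identity for fourth moments. The other parts of $\Var Q_n$ are estimated by untruncated sums of powers of sample autocovariances. That device is due to Lobato and Velasco \cite{LV}, who used it for consistency under short memory; see also \cite{DC} on the squared periodogram.

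\item We apply Stein's equation repeatedly, as in \cite{NP15} and \cite[Proposition 3.2]{NZ}, and we use the same directional derivative as \cite{NZ}. The new points are the treatment of a random denominator and the estimation of all the derivatives by traces of powers of $R$.
\end{itemize}

\subsection{Overview of results}

Let $T_n$ be $F_n$ with the variance replaced by our estimator. Assume that $Ef''(Z_0)\neq0$ or that $\sum r(k)^2<\infty$. Some such assumption is needed for \eqref{EVbound} as well (Remark \ref{needed}).

\begin{itemize}
\item The law of $T_n$ has a one-term Edgeworth expansion with total variation error at most $C\kappa_n$ (Theorem \ref{main}). In particular,
\[
d_{TV}(T_n,N)\le C\tau_n\le C\kappa_n^{1/2},\qquad d_{TV}(|T_n|,|N|)\le C\kappa_n .
\]
The same bounds hold for $F_n$. Up to constants, they are at most the square and the fourth power of the bound \eqref{EVbound}, and the first is never larger than \eqref{NZbound}.

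\item Neither order can be improved for $T_n$ (Proposition \ref{sharp}).

\item Suppose that $|r(k)|\le c|k|^{2H-2}$ with $H<5/8$. Then \eqref{EVbound} gives the speed $n^{-1/4}$ and \eqref{NZbound} gives $n^{-1/2}$, both with known variance. Our two-sided confidence interval uses neither $r$ nor $H$ and has coverage error $O(n^{-1})$. For $5/8<H<3/4$ the error is $O(n^{8H-6})$.
\end{itemize}

Section \ref{tools} collects the tools. Section \ref{stat} defines the estimator and states the results. Section \ref{nonstat} deals with non-stationary observations and the fractional Ornstein--Uhlenbeck process. The longer proofs are in the Appendix.

\section{Elements of Gaussian and Fourier analysis}\label{tools}

We refer to \cite{Ja,NP12} for Gaussian analysis, to \cite{HJ} for matrices and to \cite{Zy} for Fourier series. In this section $r(0)=1$ and $Z=(Z_0,\dots,Z_{n-1})$.

\emph{Wiener space.} We write $\|X\|$ for the norm in $L^2(\Omega)$. On polynomials in $Z$ of degree at most $d$, all $L^p(\Omega)$ norms with $1\le p<\infty$ are equivalent, with constants depending only on $d$ and $p$ (hypercontractivity). In particular $\|XX'\|\le C_d\|X\|\|X'\|$ for such polynomials. If $\Phi$ is $C^1$, and $\Phi$ and $\nabla\Phi$ grow polynomially, then integration by parts and the Poincar\'e inequality read
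\begin{equation}\label{ibp}
E[Z\Phi(Z)]=R\,E[\nabla\Phi(Z)],\qquad \Var\Phi(Z)\le E\langle\nabla\Phi(Z),R\nabla\Phi(Z)\rangle .
\end{equation}
Let $H_k$ be the monic Hermite polynomials and $I_k$ the multiple Wiener integrals, and write $Z_i=I_1(\varepsilon_i)$. We have $E[I_k(u)^2]\le k!\,\langle u,u\rangle$ for every kernel $u$, symmetric or not, and
\begin{equation}\label{product}
H_d(Z_i)H_k(Z_j)=\sum_{l=0}^{d\wedge k}l!\binom dl\binom kl r(i-j)^l\,I_{d+k-2l}\big(\varepsilon_i^{\otimes(d-l)}\otimes\varepsilon_j^{\otimes(k-l)}\big).
\end{equation}

\emph{Matrices.} The Schatten norms $|A|_p$, $p\ge1$, satisfy H\"older's inequality and are monotone on positive semidefinite matrices. The entrywise product $A\mapsto A'\circ A$ by a correlation matrix $A'$ is a contraction for each of them. Thus the entrywise powers satisfy $|R^{\circ k}|_p\le|R|_p$ for $k\ge1$. By convention, all entries of $R^{\circ0}$ equal $1$.

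\emph{Fourier series.} For a finitely supported sequence $x$, put $\F x(\theta)=\sum_jx_je^{\mathrm ij\theta}$. Integrals and norms $\|\cdot\|_p$ on the circle refer to the uniform probability measure. If $K$ is an interval of $m$ integers, let $x_K=x\mathbf 1_K$. The theorem of M.~Riesz states that $\|\F x_K\|_p\le C_p\|\F x\|_p$ for $1<p<\infty$.

For a real even function $\varphi$, let $\mathcal T_K(\varphi)$ be the Toeplitz matrix of the form $x\mapsto\int\varphi|\F x|^2$ on sequences supported in $K$. For $p\ge1$ and any positive semidefinite $\Sigma$ indexed by $K$,
\begin{equation}\label{toep}
\Big\|\sum_{j,k\in K}\Sigma_{jk}e^{\mathrm i(j-k)\theta}\Big\|_p\le m^{1-1/p}|\Sigma|_p,\qquad |\mathcal T_K(\varphi)|_p\le m^{1/p}\|\varphi\|_p
\end{equation}
(cf.\ \cite{Av}). Both follow from Jensen's inequality, since an orthonormal eigenbasis $(u_l)$ satisfies $\int|\F u_l|^2=1$ and $\sum_l|\F u_l|^2\equiv m$.

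\section{Studentized estimation for stationary Gaussian processes}\label{stat}

\subsection{Notation and the variance estimator}

Let $r(0)>0$ and let $f$ be an even polynomial of degree $q\ge2$. Put $S_n=n(Q_n-\lambda_f)$. The Hermite expansion of $f$ gives
\begin{equation}\label{V}
V_n:=\Var S_n=\sum_{p=2,4,\dots,q}c_p(r(0))\,B_p,\qquad B_p=\sum_{i,j=0}^{n-1}r(i-j)^p,
\end{equation}
where $c_p(x)=\big(Ef^{(p)}(\sqrt xN)\big)^2/p!$ is a known polynomial in $x$. Note that $B_2=s_2$. We assume throughout that
\begin{equation}\label{H}
Ef''(Z_0)\ne0\qquad\text{or}\qquad\sum_{k\in\mathbb Z}r(k)^2<\infty .
\end{equation}
In the first case, the constants in Theorems \ref{var} and \ref{main} depend only on $f$ and $r(0)$. In the second, they may also depend on an upper bound for $\sum r(k)^2$. For $f(x)=x^q$ they depend only on $q$, by homogeneity.

\medskip\noindent\emph{Estimating $B_2$.} We first partition $\{0,\dots,n-1\}^2$ into rectangles, called tiles. Generation $0$ consists of the whole square. A rectangle $I\times J$ of generation $l$ has \emph{scale} $m=\lceil n2^{-l}\rceil$. It is kept as a tile if
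\begin{equation}\label{room}
\max_{i\in I,\,j\in J}|j-i|+8(m-1)\le n-1 .
\end{equation}
Otherwise each side, of length $L$ say, is cut into consecutive intervals of lengths $\lceil L/2\rceil$ and $\lfloor L/2\rfloor$, and the nonempty products pass to generation $l+1$. The procedure stops because \eqref{room} holds when $m=1$.

Let $\nu_m(u)=(m-|u|)_+/m^2$, a probability on $\mathbb Z$. For finitely supported probabilities $\mu,\pi$ on $\mathbb Z$, set
\begin{equation}\label{M}
M_m(\mu,\pi)=\sum_{t,u,v,w}\nu_m(t-t_0)\,\mu(u)\,\nu_m(v)\,\pi(w)\;Z_{t+u+v+w}Z_{t+u}Z_{t+v}Z_{t+w},
\end{equation}
where the integer $t_0$ is chosen so that the smallest index of $Z$ which occurs is $0$. For a tile $I\times J$ of scale $m$, let $\omega$ be the law of $j-i$ when $(i,j)$ is uniform on the tile. Define
\begin{equation}\label{B2}
\widehat B_2=\sum_{\text{tiles }I\times J}|I||J|\Big(M_m(\omega,\delta_0)-\tfrac12M_m(\omega,\nu_m)-\tfrac12M_m(\nu_m,\delta_0)+\tfrac13M_m(\nu_m,\nu_m)\Big).
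\end{equation}
In each $M_m$, the largest and smallest indices differ by at most the left side of \eqref{room}. So only $Z_0,\dots,Z_{n-1}$ are used.

\medskip\noindent\emph{Estimating $B_p$ for $p\ge4$.} For $0\le k<n$, let $m=n-k$ and $m'=\lceil m/2\rceil$, and put
\[
\hat r_k'=\frac1{m'}\sum_{i=0}^{m'-1}Z_iZ_{i+k},\qquad \hat r_k''=\frac1{m'}\sum_{i=m-m'}^{m-1}Z_iZ_{i+k},\qquad
\widehat B_p=\sum_{|k|<n}(n-|k|)\,(\hat r_{|k|}')^{p-1}\hat r_{|k|}''.
\]

Finally, with $\hat\sigma^2=n^{-1}\sum_{i=0}^{n-1}Z_i^2$, define
\[
\widehat V_n=\sum_{p=2,4,\dots,q}c_p(\hat\sigma^2)\,\widehat B_p,\qquad F_n=\frac{S_n}{V_n^{1/2}},\qquad T_n=\frac{S_n}{|\widehat V_n|^{1/2}},
\]
and let $T_n=0$ if $\widehat V_n=0$.

\subsection{Accuracy of the variance estimator}

\begin{theorem}\label{var}
For every covariance $r$ and every $n\ge1$, we have $E\widehat B_2=\tr R^2$ and $\Var\widehat B_2\le C\tr R^4$ with an absolute constant $C$. Under \eqref{H},
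\[
\big|E[\widehat V_n/V_n]-1\big|+E\big[(\widehat V_n/V_n-1)^2\big]\le C\kappa_n .
\]
\end{theorem}

\begin{proof}
Let $G(u,v)=r(u+v)r(u-v)$. This function is symmetric and $G(u,0)=r(u)^2$. By Wick's formula,
\[
E[Z_{t+u+v+w}Z_{t+u}Z_{t+v}Z_{t+w}]=G(u,v)+G(u,w)+G(v,w).
\]
Extend $G$ bilinearly to measures and write $\nu=\nu_m$. The four terms $M_m$ in \eqref{B2} have respective means
\begin{gather*}
G(\omega,\delta_0)+G(\omega,\nu)+G(\nu,\delta_0),\qquad 2G(\omega,\nu)+G(\nu,\nu),\\
2G(\nu,\delta_0)+G(\nu,\nu),\qquad 3G(\nu,\nu).
\end{gather*}
With the weights $1,-\frac12,-\frac12,\frac13$, only $G(\omega,\delta_0)$ survives. It is the average of $r(j-i)^2$ over the tile, so $E\widehat B_2=B_2$. The inequalities follow from Lemmas \ref{quartic} and \ref{delta} in the Appendix.
\end{proof}

\subsection{Asymptotic distribution}

Define
\[
\alpha_n=E[F_n^3],\qquad \beta_n=\frac{E[F_n\widehat V_n]}{V_n},\qquad P_n=\frac{\alpha_n-3\beta_n}6H_3-\frac{\beta_n}2H_1 .
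\]

\begin{theorem}\label{main}
Assume \eqref{H}. For every $n\ge1$, we have $|\alpha_n|+|\beta_n|\le C\tau_n$ and
\begin{equation}\label{edge}
\sup_{A\in\mathcal B(\mathbb R)}\Big|P(T_n\in A)-E\big[\mathbf 1_A(N)\,(1+P_n(N))\big]\Big|\le C\kappa_n .
\end{equation}
Consequently,
\begin{equation}\label{rates}
d_{TV}(T_n,N)\le C\tau_n,\qquad d_{TV}(|T_n|,|N|)\le C\kappa_n .
\end{equation}
The same statements hold for $F_n$, with $\beta_n$ replaced by $0$.
\end{theorem}

The proof is in the Appendix.

\begin{corollary}\label{CI}
Let $\mathcal I_n(z)$ be the closed interval with center $Q_n$ and radius $z|\widehat V_n|^{1/2}/n$. Under \eqref{H},
\[
\sup_{z\ge0}\big|P(\lambda_f\in\mathcal I_n(z))-P(|N|\le z)\big|\le C\kappa_n .
\]
\end{corollary}

\begin{proof}
The events $\{\lambda_f\in\mathcal I_n(z)\}$ and $\{|T_n|\le z\}$ coincide outside $\{\widehat V_n=0\}$, which has probability at most $C\kappa_n$ by Theorem \ref{var}. Now use \eqref{rates}.
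\end{proof}

Both bounds in \eqref{rates} are sharp. This is a statement about $T_n$; we make no minimax claim over all procedures.

\begin{proposition}\label{sharp}
(1) Let $f(x)=x^2$ with $r$ arbitrary, or $f(x)=x^q$ with $r\ge0$. There is $c>0$, depending only on $q$, such that $d_{TV}(T_n,N)\ge c\tau_n$ whenever $\tau_n\le c$.

(2) Let $f(x)=x^2$. There are $c>0$ and pairs $(r,n)$ with $\kappa_n$ arbitrarily small such that $d_{TV}(|T_n|,|N|)\ge c\kappa_n$.
\end{proposition}

\begin{proof}
By \eqref{edge} and the equivalence of norms on $\mathbb R^2$,
\[
d_{TV}(T_n,N)\ge\tfrac12E|P_n(N)|-C\kappa_n\ge c'|\alpha_n|-C\tau_n^{4/3}.
\]
For $q=2$ we have $\alpha_n=2\sqrt2\,\tau_n$. In the other case take $r(0)=1$. The Hermite coefficients of $x^q$ are nonnegative, and so is every $E[H_a(Z_i)H_b(Z_j)H_c(Z_k)]$. Keeping only $a=b=c=2$ gives $E[S_n^3]\ge8s_3$. Since $V_n\le Cs_2$, we get $\alpha_n\ge c''\tau_n$, and (1) follows. Part (2) is proved in the Appendix.
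\end{proof}

\begin{remark}\label{needed}
Condition \eqref{H} is not stated in \cite{EV}, but the proof there bounds $V_n$ from below by the variance of the quadratic variation. Without such a bound, \eqref{EVbound} can fail for constants depending only on $f$ and $r(0)$.

Take $f=H_4$ and $r(k)=d^{-1}\sum_{j=1}^d\cos(k\theta_j)$, where $\pi,\theta_1,\dots,\theta_d$ are rationally independent. Then $Z$ is a sum of $d$ sinusoids with squared amplitudes $2E_j/d$, where the $E_j$ are independent standard exponential variables. As $n\to\infty$, we have $\kappa_n\to1/(2d)$, and by equidistribution
\[
Q_n\to3\Big(\frac1d\sum_jE_j-1\Big)^2-\frac3{2d^2}\sum_jE_j^2
\]
almost surely and in $L^2(\Omega)$. If we then let $d\to\infty$, the law of $F_n$ tends to that of $(N^2-1)/\sqrt2$, although $1/(2d)\to0$.
\end{remark}

\subsection{Examples}\label{ex}

Let $r(0)=1$, so that $s_2\ge n$. By \eqref{toep}, a spectral density in $L^3$ gives $\tau_n=O(n^{-1/2})$, and one in $L^4$ gives $\kappa_n=O(n^{-1})$. No smoothness is needed. Applying \eqref{toep} and the Hausdorff--Young inequality to $\sum_{|k|<n}r(k)e^{\mathrm ik\theta}$ gives the familiar bounds (see \cite{BBNP})
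\[
\tau_n\le\frac n{s_2^{3/2}}\Big(\sum_{|k|<n}|r(k)|^{3/2}\Big)^2,\qquad \kappa_n\le\frac n{s_2^2}\Big(\sum_{|k|<n}|r(k)|^{4/3}\Big)^3 .
\]
If $|r(k)|\le c|k|^{2H-2}$ for $k\neq 0$, these yield
\begin{equation}\label{table}
\tau_n\le C\begin{cases}n^{-1/2},&H<\frac23,\\ n^{-1/2}\log^2n,&H=\frac23,\\ n^{6H-9/2},&\frac23<H<\frac34,\end{cases}
\qquad
\kappa_n\le C\begin{cases}n^{-1},&H<\frac58,\\ n^{-1}\log^3n,&H=\frac58,\\ n^{8H-6},&\frac58<H<\frac34.\end{cases}
\end{equation}
If $|r(k)|\sim c|k|^{-1/2}$ with $c>0$, the Breuer--Major condition fails. Theorem \ref{main} still applies when $Ef''(Z_0)\ne0$, with $\tau_n=O(\log^{-3/2}n)$ and $\kappa_n=O(\log^{-2}n)$.

\section{Non-stationary data and the fractional Ornstein--Uhlenbeck process}\label{nonstat}

As in \cite{EV}, we handle a transient by discarding the first observations. Constants in this section may depend on the model.

\begin{proposition}\label{burn}
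Assume \eqref{H}, and suppose that $\|X_k-Z_k\|_{L^{2q}(\Omega)}\le Ce^{-\gamma k}$ for some $\gamma>0$. Let $i_0=\lceil\log^2n\rceil$, and compute $T_n(X)$ from $X_{i_0},\dots,X_{i_0+n-1}$. Then
\[
\sup_z|P(T_n(X)\le z)-P(N\le z)|\le C\tau_n,\qquad \sup_z|P(|T_n(X)|\le z)-P(|N|\le z)|\le C\kappa_n,
\]
and Corollary \ref{CI} holds for the interval computed from these data.
\end{proposition}

\begin{proof}
Evaluate the statistics for $Z$ on the same time window. Both $S_n$ and $\widehat V_n$ are polynomials of degree at most $2q$, and the absolute values of their coefficients sum to $O(n^2)$. Replacing $Z$ by $X$ therefore changes them by $O(n^2e^{-\gamma i_0})=O(n^{-2})$ in $L^1(\Omega)$. By Markov's inequality, Theorem \ref{var} and \eqref{order}, the following hold outside an event of probability $C\kappa_n$: both changes are at most $1/n$, $\widehat V_n(Z)\ge V_n/2\ge cn$, and $|F_n|\le\sqrt n$. For large $n$, they imply $\widehat V_n(X)>0$ and $|T_n(X)-T_n(Z)|\le C/n$. We conclude by \eqref{rates} and the boundedness of the normal density.
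\end{proof}

Consider $dX_t=-\vartheta X_t\,dt+dB_t^H$ with $X_0=0$, where $\vartheta>0$ and $B^H$ is a fractional Brownian motion. Then $X_k=Z_k-e^{-\vartheta k}Z_0$, where the stationary solution $Z$ satisfies $r(0)=H\Gamma(2H)\vartheta^{-2H}$ and $r(k)=O(|k|^{2H-2})$; see \cite{CKM,EV}. So for $H<3/4$, Proposition \ref{burn} applies with the rates \eqref{table}, and the interval $\mathcal I_n(z)$ is computed without knowing $H$.

If $H$ is known and $f(x)=x^2$, then $\{\vartheta>0:H\Gamma(2H)\vartheta^{-2H}\in\mathcal I_n(z)\}$ is a confidence interval for the drift with the same coverage probability. Its coverage error is $O(1/n)$ for $H<5/8$.

\section{Appendix}

Replacing $Z$ by $Z/\sqrt{r(0)}$ and $f$ by $f(\sqrt{r(0)}\,\cdot)$ does not change $S_n$, $\widehat V_n$, $\tau_n$ or $\kappa_n$. So we assume $r(0)=1$. We drop the index $n$, and $\lesssim$ denotes an inequality up to a constant of the kind described after \eqref{H}. By \eqref{V}, \eqref{H} and $n\le B_p\le s_2$,
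\begin{equation}\label{Vs}
s_2\lesssim V\lesssim s_2 .
\end{equation}

\subsection{Spectral estimates}

For $p>1$, put $\rho_p=(s_p/n)^{1/p}$ and $\ell_p=(s_p/n)^{1/(p-1)}$. If $\lambda_j$ are the eigenvalues of $R$, then $\ell_p$ is their power mean of order $p-1$ with the weights $\lambda_j/n$. Hence
\begin{equation}\label{ell}
1\le\ell_2\le\ell_3\le\ell_4,\qquad s_p=n\rho_p^p=n\ell_p^{p-1},\qquad \rho_{4/3}\le\ell_4^{1/4}.
\end{equation}
Below, $K$ denotes a subinterval of $\{0,\dots,n-1\}$, and $R_K$ is the corresponding principal submatrix of $R$. For a random vector $X$, let $\Sigma(X)=E[XX^{\mathsf T}]$ and $[X]_p=(E\|\F X\|_p^8)^{1/8}$.

\begin{lemma}\label{symbol}
There is a real even trigonometric polynomial $\varphi$ whose $k$th coefficient is $r(k)$ for $|k|\le n$, and such that $\|\varphi\|_p\le3\rho_p$ for all $p>1$. In particular,
\begin{equation}\label{sum2}
\sum_{|k|\le n}r(k)^2\le9\ell_2,\qquad |R_K|_p\le3|K|^{1/p}\rho_p .
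\end{equation}
If the entries of $X$ are polynomials in $Z$ of bounded degree, then for $1\le p\le4$,
\begin{equation}\label{bracket}
[X_K]_{2p}^2\lesssim|K|^{1-1/p}\,|\Sigma(X_K)|_p .
\end{equation}
Thus $[Z_K]_{2p}^2\lesssim|K|\rho_p$ for $1<p\le4$.
\end{lemma}

\begin{proof}
Let $\varphi_m(\theta)=m^{-1}E|\sum_{j=0}^{m-1}Z_je^{\mathrm ij\theta}|^2$. Its coefficients are $(1-|k|/m)_+r(k)$. By \eqref{toep}, $\|\varphi_n\|_p\le\rho_p$. Splitting the sum into two halves shows that $0\le\varphi_{2n}\le2\varphi_n$. So the de la Vall\'ee Poussin mean $\varphi=2\varphi_{2n}-\varphi_n$ has the stated properties. Then \eqref{sum2} follows from Parseval's identity and $R_K=\mathcal T_K(\varphi)$.

Minkowski's integral inequality and hypercontractivity give $[X_K]_{2p}^2\lesssim\big\|E|\F X_K|^2\big\|_p$. Now \eqref{toep} yields \eqref{bracket}.
\end{proof}

Polynomials act on $Z$ coordinatewise. For an even polynomial $a$ and an odd polynomial $b$, define the vectors
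\[
Y^b=R\,b(Z),\qquad W^{a,b}=\big(a(Z_i)Y_i^b\big)_{0\le i<n}.
\]

\begin{lemma}\label{fields}
With constants depending only on $a$ and $b$:
\begin{enumerate}
\item[(i)] $\max_i\|Y_i^b\|\lesssim\ell_3$, and hence $[Y^b]_2^2\lesssim n\rho_3^3$;
\item[(ii)] $[Y_K^b]_{8/3}^2\lesssim|K|^{3/4}n^{1/4}\rho_4^3$;
\item[(iii)] $[W^{a,b}]_{8/3}^2\lesssim n\rho_4^3$ and $E\langle W^{a,b},RW^{a,b}\rangle\lesssim s_4$.
\end{enumerate}
\end{lemma}

\begin{proof}
By linearity we may take $a=H_d$ with $d$ even and $b=H_k$ with $k$ odd. Then $\Sigma(Y^b)=k!\,RR^{\circ k}R$.

(i) Let $x$ be the $i$th column of $R$, so that $\|Y_i^b\|^2=k!\langle x,R^{\circ k}x\rangle$. The vector $x$ is a segment of the shifted coefficient sequence of $\varphi$. For $k=1$, Riesz's theorem therefore gives
\[
\langle x,Rx\rangle\le\|\varphi\|_3\|\F x\|_3^2\lesssim\rho_3^3=\ell_3^2 .
\]
For $k\ge3$, both $\langle x,x\rangle$ and the operator norm of $R^{\circ k}$ are at most $9\ell_2\le 9\ell_3$, by \eqref{sum2}.

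(ii) Let $\Pi$ be the coordinate projection on $K$. For $x$ supported in $K$ we have $\langle Rx,Rx\rangle\le\int\varphi^2|\F x|^2$, that is, $\Pi R^2\Pi\le\mathcal T_K(\varphi^2)$. By \eqref{toep}, $|R\Pi|_4^2=|\Pi R^2\Pi|_2\lesssim|K|^{1/2}\rho_4^2$. Hence
\[
|\Sigma(Y_K^b)|_{4/3}\lesssim|R\Pi|_4^2\,|R|_4\lesssim|K|^{1/2}n^{1/4}\rho_4^3,
\]
and we apply \eqref{bracket}.

(iii) By \eqref{product}, $W^{a,b}$ is a fixed linear combination of the vectors
\[
W_i^{(l)}=I_{d+k-2l}\Big(\sum_jr(i-j)^{l+1}\,\varepsilon_i^{\otimes(d-l)}\otimes\varepsilon_j^{\otimes(k-l)}\Big),\qquad 0\le l\le d\wedge k .
\]
Computing the Gram matrix of these kernels, we get the matrix inequality
\[
\Sigma(W^{(l)})\le(d+k-2l)!\;R^{\circ(d-l)}\circ\big(R^{\circ(l+1)}R^{\circ(k-l)}R^{\circ(l+1)}\big).
\]
If $l<k$, it follows that $|\Sigma(W^{(l)})|_{4/3}\lesssim|R|_4^3=n^{3/4}\rho_4^3$.

If $l=k$, then $l\geq1$, and $d>l$ by parity. The right side is a multiple of $DR^{\circ(d-l)}D$, where $D$ is diagonal with entries $\sum_jr(i-j)^{l+1}\in[0,9\ell_2]$. By \eqref{ell},
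\[
|\Sigma(W^{(l)})|_{4/3}\lesssim\ell_2^2\,n^{3/4}\rho_{4/3}\le n^{3/4}\ell_4^{9/4}=n^{3/4}\rho_4^3 .
\]
Both claims now follow, from \eqref{bracket} and from $\tr(R\Sigma)\le|R|_4|\Sigma|_{4/3}$.
\end{proof}

\subsection{A directional derivative}

Lowering each Hermite index in $f-\lambda_f$ by one gives an odd polynomial $g$ with $f(x)-\lambda_f=xg(x)-g'(x)$. Put $Y=Y^g$ and $W=W^{g',g}$. For a function $\Phi$ of $Z$, let
\[
\partial\Phi=\langle\nabla\Phi,Y\rangle,\qquad \D\Phi=V^{-1/2}\partial\Phi .
\]
These operators obey the chain and product rules. By \eqref{ibp},
\begin{equation}\label{dual}
E[F\Phi]=E[\D\Phi].
\end{equation}
We have $\partial Z=Y$ and $\partial Y^b=RW^{b',g}$. In particular, $\partial Y$ agrees on $\{0,\dots,n-1\}$ with the finitely supported sequence $\widetilde Y$ defined by $\F\widetilde Y=\varphi\,\F W$. Lemma \ref{fields} gives
\begin{equation}\label{dY}
[\widetilde Y]_{8/5}\le\|\varphi\|_4\,[W]_{8/3}\lesssim n^{1/2}\rho_4^{5/2}.
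\end{equation}

Call a polynomial $X$ in $Z$, of degree bounded in terms of $q$, \emph{small} if
\[
|EX|\lesssim\kappa,\qquad\|X\|\lesssim\kappa^{1/2},\qquad\|\D X\|\lesssim\tau,\qquad\|\D^2X\|\lesssim\kappa .
\]
The sum and the product of two small polynomials are small, by hypercontractivity and $\tau^2\le\kappa\le1$. By \eqref{Vs}, $A/s_2$ is small as soon as
\begin{equation}\label{small}
|EA|\lesssim s_4/s_2,\qquad\|A\|^2\lesssim s_4,\qquad\|\partial A\|\lesssim s_3,\qquad\|\partial^2A\|\lesssim s_4 .
\end{equation}

\begin{lemma}\label{gamma}
The polynomial $\Gamma=\D F-1$ is small.
\end{lemma}

\begin{proof}
We check \eqref{small} for $A=\partial S-V=\langle f'(Z),Rg(Z)\rangle-V$. It is centered by \eqref{dual}. Its gradient is $W^{f'',g}+W^{g',f'}$, so $\|A\|^2\lesssim s_4$ by \eqref{ibp} and Lemma \ref{fields}(iii).

Next, $\partial A$ is the sum of two expressions $\sum_ia(Z_i)Y_i^bY_i$ with $a$ even and $b$ odd. By Lemma \ref{fields}(i), each has norm $\lesssim n\ell_3^2=s_3$. Applying $\partial$ to such an expression gives
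\[
\sum_ia'(Z_i)Y_i^bY_i^2+\langle W^{a,g},RW^{b',g}\rangle+\langle W^{a,b},RW\rangle .
\]
The first term has norm $\lesssim n\ell_3^3\le s_4$. The other two are $O(s_4)$ in $L^1(\Omega)$, by Cauchy--Schwarz and Lemma \ref{fields}(iii). By hypercontractivity they are also $O(s_4)$ in $L^2(\Omega)$.
\end{proof}

\subsection{The variance estimator}

\begin{lemma}\label{quartic}
The polynomial $A=\widehat B_2-B_2$ satisfies \eqref{small}. The constant in $\|A\|^2\lesssim s_4$ is absolute.
\end{lemma}

\begin{proof}
We have already seen that $EA=0$.

\emph{Step 1: counting tiles.} By induction, the sides of a rectangle of scale $m$ have length $m$ or $m-1$. Being nonempty, they have length at least $m/2$. A rectangle which violates \eqref{room} lies within distance $9m$, in each coordinate, of one of the corners $(0,n-1)$ and $(n-1,0)$. Rectangles of one generation are disjoint, so each generation has a bounded number of such rectangles, and hence a bounded number of tiles. Thus, for fixed $e>0$,
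\begin{equation}\label{count}
\sum_{\text{tiles}}m^e\lesssim n^e .
\end{equation}

\emph{Step 2: a H\"older inequality.} Fix a tile and one of its four terms $M_m(\mu,\pi)$. Replacing the four factors $Z$ in \eqref{M} by sequences $x^1,\dots,x^4$, and multiplying by $|I||J|$, defines a quadrilinear form $\Lambda$. Its $i$th argument matters only on an interval $K_i\subset\{0,\dots,n-1\}$ with $|K_i|\le8m$. We claim that
\begin{equation}\label{holder}
|\Lambda(x^1,x^2,x^3,x^4)|\le\frac2m\prod_{i=1}^4\|\F x^i\|_{p_i}\qquad\text{if}\quad\sum_i\frac1{p_i}=1 .
\end{equation}
By Fourier inversion and $|\F\pi|\le1$, the left side is at most $m^2$ times the integral of $\prod_i|\F x^i(\theta_i)|$ against the measure
\[
\big|\F\nu_m(\theta_1+\theta_2+\theta_3+\theta_4)\;\F\mu(\theta_1+\theta_2)\;\F\nu_m(\theta_1+\theta_3)\big|\,d\theta_1\cdots d\theta_4 .
\]
We have $\|\F\nu_m\|_1=1/m$. Also $\|\F\omega\|_1\le(|I||J|)^{-1/2}\le2/m$, by Cauchy--Schwarz. So the measure has mass at most $2m^{-3}$. It is invariant under translations in the direction $(1,-1,-1,1)$, so its four marginals are uniform. H\"older's inequality gives \eqref{holder}.

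\emph{Step 3: the variance.} Write $\Lambda(Z)=\Lambda(Z,Z,Z,Z)$. Its gradient is a sum of four vectors $y$, each representing $\Lambda$ as a linear form in one argument. By \eqref{holder} with exponents $(8,8,8,\frac85)$ and duality,
\[
\|\F y\|_{8/3}\le\frac2m\prod\|\F Z_{K_i}\|_8,
\]
where the product is over the other three arguments. Since $\langle y,Ry\rangle\le\|\varphi\|_4\|\F y\|_{8/3}^2$, the Poincar\'e inequality and Lemma \ref{symbol} yield
\[
\Var\Lambda(Z)\lesssim\rho_4\,m^{-2}(m\rho_4)^3=m\rho_4^4 .
\]
Summing standard deviations with \eqref{count} gives $\|A\|^2\lesssim n\rho_4^4=s_4$.

\emph{Step 4: the derivatives.} Each term of $\partial\Lambda(Z)$ has three arguments $Z$ and one argument $Y$. The exponents $(6,6,6,2)$ and Lemmas \ref{symbol} and \ref{fields} give
\[
\|\partial\Lambda(Z)\|\lesssim m^{-1}(m\rho_3)^{3/2}(n\rho_3^3)^{1/2}=(m/n)^{1/2}s_3 .
\]
The terms of $\partial^2\Lambda(Z)$ have arguments $(Z,Z,Y,Y)$ or $(Z,Z,Z,\widetilde Y)$, in some order. For the first kind, use the exponents $(8,8,\frac83,\frac83)$ and Lemma \ref{fields}(ii). For the second, use $(8,8,8,\frac85)$ and \eqref{dY}. We obtain
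\[
\|\partial^2\Lambda(Z)\|\lesssim m^{-1}(m\rho_4)\,m^{3/4}n^{1/4}\rho_4^3+m^{-1}(m\rho_4)^{3/2}n^{1/2}\rho_4^{5/2}\lesssim(m/n)^{1/2}s_4 .
\]
Summing with \eqref{count} completes the proof.
\end{proof}

\begin{lemma}\label{higher}
The polynomials $\widehat B_p-B_p$, for even $p$ with $4\le p\le q$, and $s_2(\hat\sigma^2-1)$ satisfy \eqref{small}.
\end{lemma}

\begin{proof}
Throughout, $0\le k<n$ and $m=n-k$, and $\hat r$ denotes either $\hat r_k'$ or $\hat r_k''$. The errors $e'=\hat r_k'-r(k)$ and $e''=\hat r_k''-r(k)$ are centered.

\emph{Step 1: a single lag.} Each $\hat r$ is a quadratic form in the variables indexed by $U=[0,m)\cup[k,n)$, and its symmetric matrix has operator norm at most $2/m$. A joint cumulant of order $j$ of such forms is a fixed linear combination of traces $\tr(A_1R_U\cdots A_jR_U)$, where the $A_i$ are their matrices.

If $\Pi_U$ is the coordinate projection on $U$, then $R_U$ has the same nonzero eigenvalues as $R^{1/2}\Pi_UR^{1/2}$. Since $\Pi_U\le\Pi_{[0,m)}+\Pi_{[k,n)}$, \eqref{sum2} gives $|R_U|_j\le6m^{1/j}\rho_j$. Also $\|\hat r\|\le\sqrt3$. Hence every joint cumulant of $e',e''$ of order $j\in\{2,3,4\}$ satisfies
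\begin{equation}\label{cum}
|\mathrm{cum}_j|\lesssim\min(1,\ell_j/m)^{j-1}.
\end{equation}
In particular, $\|e'\|+\|e''\|\lesssim\eta_m:=\min(1,\ell_2/m)^{1/2}$.

Lemma \ref{fields}(i) gives $\|\partial\hat r\|\lesssim\ell_3$. The second derivative $\partial^2\hat r$ consists of an average of terms $2Y_iY_{i+k}$, and two averages of the form $|K|^{-1}\sum_{i\in K}Z_i\widetilde Y_{i\pm k}$ with $|K|=m'$. By Parseval's identity, \eqref{dY} and \eqref{ell},
\begin{equation}\label{d2r}
\|\partial^2\hat r\|\lesssim\ell_3^2+m^{-1}[Z_K]_{8/3}[\widetilde Y]_{8/5}\lesssim\ell_3^2+(n/m)^{1/2}\rho_{4/3}^{1/2}\rho_4^{5/2}\lesssim(n/m)^{1/2}\ell_4^2 .
\end{equation}

The same arguments apply to $\hat\sigma^2$, with $m=n$. So the centered polynomial $A=n\ell_2(\hat\sigma^2-1)$ has $\|A\|^2\lesssim n\ell_2^3$, $\|\partial A\|\lesssim n\ell_2\ell_3$ and $\|\partial^2A\|\lesssim n\ell_2\ell_4^2$. By \eqref{ell}, it satisfies \eqref{small}.

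\emph{Step 2: norms.} Let $w_k=m(r(k)^2+\eta_m^2)$. By \eqref{sum2},
\[
\sum_kw_km^{-1/2}\lesssim n^{1/2}\ell_2,\qquad\text{and hence}\qquad\sum_kw_k\lesssim n\ell_2 .
\]
We have $\|\hat r\|\lesssim|r(k)|+\eta_m\le2$. When $(\hat r_k')^{p-1}\hat r_k''-r(k)^p$ is telescoped, or differentiated once or twice, each term retains at least two factors $\hat r$ or $r(k)$, because $p\ge4$. Therefore
\begin{align*}
\|\widehat B_p-B_p\|&\lesssim\sum_kw_k\eta_m\lesssim(n\ell_2^3)^{1/2}\le s_4^{1/2},\\
\|\partial\widehat B_p\|&\lesssim\sum_kw_k\ell_3\lesssim n\ell_2\ell_3\le s_3,\\
\|\partial^2\widehat B_p\|&\lesssim\sum_kw_k(n/m)^{1/2}\ell_4^2\lesssim n\ell_2\ell_4^2\le s_4 .
\end{align*}

\emph{Step 3: bias.} Since $\ell_4^2\le s_4/s_2$, it suffices to show that $|E\widehat B_p-B_p|\lesssim\ell_4^2$. Expand $(r(k)+e')^{p-1}(r(k)+e'')$. We must bound the sums
\[
\sum_km\,|r(k)|^{p-j}\,\big|E[\text{a product of $j$ errors}]\big|,\qquad 2\le j\le p .
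\]
If $j\le p-2$, such a sum is $\lesssim\sum_km\,r(k)^2\eta_m^2\lesssim\ell_2^2$. If $j\ge5$, it is $\lesssim\sum_mm\eta_m^5\lesssim\ell_2^2$. This leaves $p=4$ with $j=3$ or $j=4$.

For $j=3$ the moment is a cumulant. By \eqref{cum}, Cauchy--Schwarz and \eqref{sum2}, the sum is
\[
\lesssim\ell_2^{1/2}\Big(\sum_mm^2\min(1,\ell_3/m)^4\Big)^{1/2}\lesssim\ell_2^{1/2}\ell_3^{3/2}.
\]
For $j=4$, the moment $E[e'^3e'']$ equals a fourth cumulant plus $3E[e'^2]E[e'e'']$. The cumulant contributes $\lesssim\sum_mm\min(1,\ell_4/m)^3\lesssim\ell_4^2$. The other part contributes $\lesssim\ell_2\sum_k|E[e'e'']|$.

Let $l$ be the difference between a summation index of $\hat r_k''$ and one of $\hat r_k'$. Then $0\le l<m$, and each value of $l$ occurs at most $l+1$ times. Wick's formula gives
\[
|E[e'e'']|\le\frac4{m^2}\sum_{l=0}^{m-1}(l+1)\,r(l)^2+\frac4m\sum_{l=0}^{m-1}|r(k+l)\,r(k-l)| .
\]
The first term sums over $m$ to at most $8\sum_{0\le l<n}r(l)^2\lesssim\ell_2$. In the second, put $u=m-l$ and $v=m+l$. By Hilbert's inequality, its sum over $m$ is at most
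\[
8\sum_{1\le u,v<2n}\frac{|r(n-u)\,r(n-v)|}{u+v}\le8\pi\sum_{|k|<n}r(k)^2\lesssim\ell_2 .
\]
All the contributions are thus $O(\ell_4^2)$.
\end{proof}

\begin{lemma}\label{delta}
The polynomial $\Delta=\widehat V/V-1$ is small.
\end{lemma}

\begin{proof}
By Lemmas \ref{quartic} and \ref{higher}, the variables $\hat\sigma^2-1$ and $(\widehat B_p-B_p)/s_2$ are small. By \eqref{V}, $\Delta$ is a polynomial in these variables with no constant term. Its coefficients are bounded, by \eqref{Vs} and $0\le B_p\le s_2$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

By \eqref{dual}, $\alpha=E[\D(F^2)]=2E[F\Gamma]=2E[\D\Gamma]$ and $\beta=E[F\Delta]=E[\D\Delta]$. Hence $|\alpha|+|\beta|\lesssim\tau$, by Lemmas \ref{gamma} and \ref{delta}.

Fix a smooth function $\chi:\mathbb R\to[\frac12,2]$ with bounded derivatives, equal to $(1+x)^{-1/2}$ on $[-\frac12,\frac12]$. Since $P(|\Delta|>\frac12)\lesssim\kappa$, it suffices to prove \eqref{edge} for $T=F\chi(\Delta)$. All moments of $T$ are bounded, because $|T|\le2|F|$. Below, $\chi$ and $\chi'$ are evaluated at $\Delta$.

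\emph{Step 1: an identity.} For a continuous function $h$ of polynomial growth, let
\[
\psi(x)=e^{x^2/2}\int_x^\infty\big(h(y)-Eh(N)\big)e^{-y^2/2}\,dy .
\]
Then $h(x)-Eh(N)=x\psi(x)-\psi'(x)$. The functions $\psi$ and $\psi'$ are continuous, with polynomial bounds that depend only on the polynomial bound for $h$. In Steps 1 and 2, constants may depend on that bound. Gaussian integration by parts gives
\begin{equation}\label{herm}
E\psi(N)=E[H_1(N)h(N)],\qquad E[N\psi'(N)]=E[H_2(N)\psi(N)]=\tfrac13E[H_3(N)h(N)].
\end{equation}
Let $X$ be a polynomial in $Z$. Apply \eqref{dual} to $\Phi=X\chi\,\psi(T)$, and note that $\chi\,\D T=\chi^2(1+\Gamma)+T\chi'\,\D\Delta$. We get
\begin{equation}\label{master}
E[Xh(T)]=EX\,Eh(N)+E[\chi\,\psi(T)\,\D X]+E[X\Theta],
\end{equation}
where
\[
\Theta=\big(\chi^2(1+\Gamma)-1\big)\psi'(T)+\chi'\,\D\Delta\,\big(\psi(T)+T\psi'(T)\big).
\]
Since $\Gamma$ and $\Delta$ are small and $|\chi-1|\lesssim|\Delta|$, we have $\|\Theta\|\lesssim\kappa^{1/2}$.

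\emph{Step 2: small weights.} Let $X$ be small. Apply \eqref{master} with $\D X$ in place of $X$. The last two terms are $O(\kappa)$ and $O(\tau\kappa^{1/2})$, so
\begin{equation}\label{one}
E[h(T)\,\D X]=E[FX]\,Eh(N)+O(\kappa).
\end{equation}
Next apply \eqref{master} to $X$ itself, and then \eqref{one} with $\psi$ in place of $h$. By \eqref{herm},
\begin{equation}\label{two}
E[h(T)X]=E[\psi(T)\,\D X]+O(\kappa)=E[FX]\,E[Nh(N)]+O(\kappa).
\end{equation}

\emph{Step 3: the expansion.} Let $h$ be continuous with $|h|\le1$, and take $X=1$ in \eqref{master}. We have
\[
\chi^2(1+\Gamma)-1=\Gamma-\Delta+O(\Delta^2+|\Gamma\Delta|),\qquad\chi'=-\tfrac12+O(|\Delta|).
\]
It follows that
\[
Eh(T)-Eh(N)=E\big[(\Gamma-\Delta)\psi'(T)\big]-\tfrac12E\big[\D\Delta\,\big(\psi(T)+T\psi'(T)\big)\big]+O(\kappa).
\]
Use \eqref{two} for the first term and \eqref{one} for the second. With \eqref{herm}, this gives
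\begin{align*}
Eh(T)-Eh(N)&=\Big(\frac\alpha2-\beta\Big)E[N\psi'(N)]-\frac\beta2E\big[\psi(N)+N\psi'(N)\big]+O(\kappa)\\
&=E[h(N)P_n(N)]+O(\kappa),
\end{align*}
uniformly in $h$. Continuous functions bounded by $1$ determine the total variation norm of a finite signed measure, so \eqref{edge} holds.

The first bound in \eqref{rates} follows because $\kappa\le\tau$. The second follows because $P_n$ is odd, so it does not contribute when $A$ is symmetric. For $F$, repeat the proof with $\Delta=0$. \qed

\subsection{Proof of Proposition \ref{sharp}(2)}

Let $N$, $N'$ and $\xi_k$, $k\in\mathbb Z$, be independent standard normal variables. For $0<\epsilon<1$ and each $n$, consider the stationary sequence $Z_k=\xi_k+\epsilon^{1/2}n^{-1/4}N'$. The eigenvalues of $R$ are $1+\epsilon\sqrt n$ and $1$, the latter with multiplicity $n-1$. As $n\to\infty$,
\[
\kappa_n\to\frac{\epsilon^4}{(1+\epsilon^2)^2},\qquad \Big(\frac{S_n}{\sqrt n},N'\Big)\to\big(\sqrt2N+\epsilon(N'^2-1),\,N'\big)\quad\text{in law}.
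\]

Here $\widehat V_n=2\widehat B_2$. Expand $\widehat B_2$ by multilinearity. The part involving only $\xi$ is $n+O_P(\sqrt n)$, by Theorem \ref{var}. The part involving only $N'$ equals $n\epsilon^2N'^4/3$.

Now consider a term $\Lambda$ with $j\in\{1,2,3\}$ constant arguments $\epsilon^{1/2}n^{-1/4}N'$. In \eqref{holder}, give these arguments the exponent $8j/7$, and give the others the exponent $8(4-j)$. For $1<p<\infty$ we have $\|\F\mathbf 1_K\|_p\lesssim|K|^{1-1/p}$ and $E\|\F\xi_K\|_p^p\lesssim|K|^{p/2}$. So the term has $L^1(\Omega)$ norm $\lesssim n^{-j/4}m^{j/2+1/8}$. By \eqref{count}, all such terms together are $O(n^{7/8})$. Hence $T_n$ converges in law to
\[
T^\epsilon=\frac{N+\epsilon(N'^2-1)/\sqrt2}{(1+\epsilon^2N'^4/3)^{1/2}}.
\]
The Gaussian moments $3,15,105$ give
\[
E[(T^\epsilon)^2]=E\Big[\frac{1+\epsilon^2(N'^2-1)^2/2}{1+\epsilon^2N'^4/3}\Big]=1-\frac43\epsilon^4+O(\epsilon^6).
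\]
The function $\Psi(\epsilon,t)=E\cos(tT^\epsilon)$ is smooth on $\mathbb R^2$, since all derivatives of the integrand are locally dominated by polynomials in $|N|$ and $|N'|$. The last display shows that $\partial_\epsilon^4\partial_t^2\Psi(0,0)\ne0$. Thus $\partial_\epsilon^4\Psi(0,t)\ne0$ for some $t$, and Taylor's formula gives $|\Psi(\epsilon,t)-\Psi(0,t)|\ge c\epsilon^4$ for small $\epsilon$. Since $\cos(t\,\cdot)$ is even and bounded by $1$,
\[
\liminf_{n\to\infty}d_{TV}(|T_n|,|N|)\ge\frac c2\,\epsilon^4\ge\frac c2\lim_{n\to\infty}\kappa_n .
\]
Taking $\epsilon$ small and then $n$ large proves the claim. \qed

\begin{thebibliography}{99}
\bibitem{Av} F. Avram. On bilinear forms in Gaussian random variables and Toeplitz matrices. \emph{Probab. Theory Related Fields} 79 (1988).
\bibitem{BBNP} H. Bierm\'e, A. Bonami, I. Nourdin, G. Peccati. Optimal Berry--Esseen rates on the Wiener space: the barrier of third and fourth cumulants. \emph{ALEA} 9 (2012).
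\bibitem{CLZ} Z.-J. Cai, C. Lu, Z.-S. Zhang. Sharp Berry--Esseen bounds for weakly dependent sums under Bartlett studentization. arXiv:2612.05957.
\bibitem{CKM} P. Cheridito, H. Kawaguchi, M. Maejima. Fractional Ornstein--Uhlenbeck processes. \emph{Electron. J. Probab.} 8 (2003).
\bibitem{DC} R. Deo, W. Chen. On the integral of the squared periodogram. \emph{Stochastic Process. Appl.} 85 (2000).
\bibitem{EV} K. Es-Sebaiy, F. Viens. Optimal rates for parameter estimation of stationary Gaussian processes. arXiv:1603.04542.
\bibitem{GK} F. G\"otze, H. K\"unsch. Second-order correctness of the blockwise bootstrap for stationary observations. \emph{Ann. Statist.} 24 (1996).
\bibitem{HJ} R. Horn, C. Johnson. \emph{Topics in Matrix Analysis}. Cambridge Univ. Press, 1991.
\bibitem{Ja} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge Univ. Press, 1997.
\bibitem{Ji} M. Jirak. Weak dependence and optimal quantitative self-normalized central limit theorems. arXiv:2504.14403.
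\bibitem{KN} S. Kuzgun, D. Nualart. Rate of convergence in the Breuer--Major theorem via chaos expansions. arXiv:1905.04324.
\bibitem{La} S. N. Lahiri. Edgeworth expansions for studentized statistics under weak dependence. \emph{Ann. Statist.} 38 (2010).
\bibitem{LV} I. Lobato, C. Velasco. A simple test of normality for time series. \emph{Econometric Theory} 20 (2004).
\bibitem{Ma} P. Mansanarez. Edgeworth expansion on sums of Wiener chaos. arXiv:2611.19528.
\bibitem{MPS} P. Mansanarez, G. Poly, Y. Swan. Edgeworth expansion on Wiener chaos. Preprint, 2025.
\bibitem{NV} L. Neufcourt, F. Viens. A third-moment theorem and precise asymptotics for variations of stationary Gaussian sequences. arXiv:1603.00365.
\bibitem{NNP} I. Nourdin, D. Nualart, G. Peccati. The Breuer--Major theorem in total variation: improved rates under minimal regularity. arXiv:1907.05230.
\bibitem{NP12} I. Nourdin, G. Peccati. \emph{Normal Approximations with Malliavin Calculus}. Cambridge Univ. Press, 2012.
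\bibitem{NP15} I. Nourdin, G. Peccati. The optimal fourth moment theorem. \emph{Proc. Amer. Math. Soc.} 143 (2015).
\bibitem{NPY} I. Nourdin, G. Peccati, X. Yang. Berry--Esseen bounds in the Breuer--Major CLT and Gebelein's inequality. arXiv:1812.08838.
\bibitem{NZ} D. Nualart, H. Zhou. Total variation estimates in the Breuer--Major theorem. arXiv:1807.09707.
\bibitem{VR} C. Velasco, P. M. Robinson. Edgeworth expansions for spectral density estimates and studentized sample mean. \emph{Econometric Theory} 17 (2001).
\bibitem{Zy} A. Zygmund. \emph{Trigonometric Series}. Cambridge Univ. Press, 1959.
\end{thebibliography}

\end{document}
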